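\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{lemma}{Lemma}
\newtheorem*{thmrad}{Theorem (Rademacher bound)}
\newtheorem*{thmuni}{Theorem 1.1}
\newtheorem*{thmmulti}{Theorem 1.2}
\newtheorem*{thmgrav}{Theorem 2}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A short proof that analytic functions\\ and the gravitational force law can be learned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwala, Das, Panigrahy and Zhang showed that wide ReLU networks, and kernels with slowly decaying Taylor coefficients, learn an analytic function from a number of samples governed by the derivative of a majorizing series. Their proof combines a saddle-point estimate, inequalities between pseudoinverses, and a convergence theorem for overparameterized networks. We give a short proof whose only input from learning theory is the textbook Rademacher bound for linear predictors. A single central binomial term bounds each coefficient of the ReLU kernel. The target is then an explicit linear predictor, and training never moves away from it. The same argument, with one truncated binomial series, gives their bound for the many-body gravitational force.
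\end{abstract}

\section{Introduction}

Heavily overparameterized models often predict well from modest amounts of data, including data produced by physical laws. Which properties of a target function make this possible? For very wide networks the question can be studied through the neural tangent kernel \cite{jacot}. Arora et al.\ \cite{arora} used this kernel to bound the sample complexity of linear forms and their even powers. Agarwala, Das, Panigrahy and Zhang \cite{adpz} extended the bound to multivariate analytic functions and applied it to Newtonian gravity. Their theorems reappear in \cite{onenet}, again built on \cite{arora}, as the basis for a study of multitask learning.

\subsection{Our contributions}

We give a simpler proof of the main theorem of \cite{adpz}, keeping the theorem numbers of that paper.

\begin{thmmulti}[informal]
Expand $g$ in products of linear forms. Obtain $\tilde g(y)$ by replacing each coefficient with its absolute value and each form $\beta\cdot x$ with $\|\beta\|y$. Then $O((\tilde g'(1)+\tilde g(0))^2/\eps^2)$ samples suffice to learn $g$ to error $\eps$ on the unit sphere.
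\end{thmmulti}

The univariate theorem and the product and chain rules are special cases. We also prove the main application.

\begin{thmgrav}[informal]
If the distances between $k$ bodies are comparable, their gravitational forces can be learned to error $\eps$ from $k^{O(\ln(k/\eps))}$ samples.
\end{thmgrav}

The proof of Theorem 1.2 in \cite{adpz} has three parts, and each is replaced.
\begin{enumerate}
\item \emph{Kernel coefficients.} The $k$th coefficient of the ReLU kernel with a bias is an infinite sum. It is estimated in \cite{adpz} to be of order $k^{-3/2}$, by Stirling's formula and a saddle-point approximation. The theorem needs only order $k^{-2}$, and one term of the sum is already that large (Lemma~\ref{lem:coeff}).
\item \emph{The norm of the target.} Writing down the target's weight vector removes the Khatri--Rao products, the pseudoinverses, and the need for an invertible Gram matrix.
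\item \emph{Training.} Expanding one square controls both the training error and the distance to the target (Lemma~\ref{lem:learn}). Only finitely many steps are needed, so the law of large numbers transfers the result to wide networks (Appendix~\ref{app:net}). The convergence and generalization theorems of \cite{arora} are not used, and their smallest-eigenvalue hypothesis disappears.
\end{enumerate}
We know of no earlier use of the first observation. The other two apply established ideas, credited below.

\section{Preliminaries}

\subsection{Background}

Shalev-Shwartz, Shamir and Sridharan \cite{sss} obtained learning bounds by representing a power series as a linear function of tensor features. The method was developed in \cite{zlj} and \cite[Lemma 2.7]{gkkt}, and our weight vector is its multilinear form. These works also combine it with polynomial approximation, as we do for gravity. They use kernels whose coefficients are chosen by hand.

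For ReLU kernels the coefficients must be estimated, which is done asymptotically in \cite{adpz,murray}. Ju, Lin and Shroff \cite{ju} show that a bias makes odd powers learnable by expressing them through even ones. Lee \cite{lee} gives explicit ReLU representations of polynomials, with approximation bounds.

Tracking the distance from gradient descent to a reference vector is classical \cite{clw}. It is used for shallow ReLU networks in \cite{jt,jlt}. Taking the width to infinity over a fixed training horizon is the approach of \cite{jacot}.

We rely on one standard result; see \cite{bm} or \cite[Theorem 3.3 and Lemma 5.7]{mrt}.

\begin{thmrad}
Let $\phi$ map inputs into the unit ball of a separable Hilbert space, and put $f_w(x)=\langle w,\phi(x)\rangle$. Fix a target $g$, a vector $u$ and a radius $\rho$. Draw $x_1,\dots,x_n$ independently from $\D$, and define
\[
\Err(f)=\E_{x\sim\D}\min\{1,|f(x)-g(x)|\},\qquad
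\hat L(w)=\frac1n\sum_{i=1}^n\bigl(f_w(x_i)-g(x_i)\bigr)^2 .
\]
With probability at least $1-\delta$, every $w$ with $\|w-u\|\le\rho$ satisfies
\begin{equation}\label{eq:rad}
\Err(f_w)\le \sqrt{\hat L(w)}+\frac{2\rho}{\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}} .
\end{equation}
\end{thmrad}

This is the usual bound for a $1$-Lipschitz loss with values in $[0,1]$. The empirical loss is at most $\hat L(w)^{1/2}$, and the ball has Rademacher complexity $\frac{\rho}{n}\E\|\sum_i\pm\phi(x_i)\|\le\rho/\sqrt n$.

\subsection{Notation}

The distribution $\D$ is an arbitrary distribution on the unit sphere of $\R^d$. Inputs in the unit ball are included by appending the coordinate $\sqrt{1-\|x\|^2}$, which the target ignores.

\begin{definition}\label{def:learn}
A learner \emph{efficiently learns $g$ with bound $M_g$} if, for all $\eps,\delta\in(0,\frac12]$, it reaches $\Err<\eps$ with probability at least $1-\delta$ from $O\bigl((M_g+\ln(1/\delta))/\eps^2\bigr)$ samples.
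\end{definition}

The quantity $\Err$ dominates the risk for every $1$-Lipschitz loss that takes values in $[0,1]$ and vanishes on correct predictions. These are the losses in \cite[Theorem 5.1]{arora}, from which \cite{adpz} derives its definition. Appendix~\ref{app:loss} treats unbounded losses.

We consider kernels
\[
K(x,x')=\sum_{k\ge0}b_k(x\cdot x')^k,\qquad b_k>0,
\]
scaled so that $\sum_kb_k\le1$. Such a kernel is \emph{slowly decaying} if $b_k\ge c/\max\{1,k\}^2$ for some $c>0$ and all $k$. The constant in Definition~\ref{def:learn} may depend on $c$ only. The feature map
\[
\phi(x)=\bigl(\sqrt{b_k}\,x^{\otimes k}\bigr)_{k\ge0}\in\bigoplus_{k\ge0}(\R^d)^{\otimes k}
\]
satisfies $\langle\phi(x),\phi(x')\rangle=K(x,x')$ and $\|\phi(x)\|\le1$. The Gram matrix is $H=(K(x_i,x_j))_{i,j\le n}$.

Training on the squared loss with step size $0<\eta\le\frac12$ means
\begin{equation}\label{eq:step}
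w_0=0,\qquad w_{t+1}=w_t-\eta\avg_{i\in S_t}\bigl(f_{w_t}(x_i)-g(x_i)\bigr)\phi(x_i).
\end{equation}
In \emph{gradient descent}, $S_t=\{1,\dots,n\}$. In \emph{SGD}, the $S_t$ are independent uniformly random batches of a fixed size. \emph{Kernel regression} returns the shortest $w$ with $\hat L(w)=0$.

\section{Theory}

\subsection{Kernel learning bounds}

The first lemma reduces learning to exhibiting one short vector. The main theorem uses only the case $\gamma=0$.

\begin{lemma}\label{lem:learn}
Suppose that $\|u\|\le B$ and that $|g-f_u|\le\gamma$ almost surely. Let $w$ be the result of $T$ steps of gradient descent, where $n\le\eta T\le2n$. With probability at least $1-\delta$,
\begin{equation}\label{eq:learn}
\Err(f_w)\le\frac{3B}{\sqrt n}+6\gamma+\sqrt{\frac{\ln(2/\delta)}{2n}} .
\end{equation}
If $\gamma=0$, the same holds for gradient descent with any $T\ge n/\eta$, for SGD with any sufficiently large $T$, and for kernel regression. All three then learn $g$ efficiently with bound $B^2$.
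\end{lemma}

\begin{proof}
Let $e_i=f_{w_t}(x_i)-g(x_i)$. Then $\langle w_t-u,\phi(x_i)\rangle$ is within $\gamma$ of $e_i$. Expanding the square and using $2\gamma|e_i|\le\frac12e_i^2+2\gamma^2$ gives
\begin{equation}\label{eq:pot}
\|w_{t+1}-u\|^2-\|w_t-u\|^2
\le\eta\avg_{i\in S_t}\bigl(-2e_i^2+2\gamma|e_i|+\eta e_i^2\bigr)
\le-\eta\avg_{i\in S_t}e_i^2+2\eta\gamma^2 .
\end{equation}
A step of gradient descent multiplies the vector $(e_i)$ by $I-\eta H/n$, whose eigenvalues lie in $[0,1]$. So $\hat L(w_t)$ is nonincreasing, and summing \eqref{eq:pot} yields
\[
\|w_T-u\|^2+\eta T\,\hat L(w_T)\le B^2+2\eta T\gamma^2\le\rho^2,\qquad \rho:=B+2\gamma\sqrt n .
\]
Thus $\|w_T-u\|\le\rho$ and $\hat L(w_T)\le\rho^2/n$. Now \eqref{eq:rad}, with $\delta/2$ in place of $\delta$, gives \eqref{eq:learn}.

Let $\gamma=0$, so that $\rho=B$ and no upper limit on $T$ is needed. For SGD, \eqref{eq:pot} shows that $\|w_t-u\|\le B$ always and that $\eta\sum_t\E\hat L(w_t)\le B^2$. Hence $\E\hat L(w_T)\to0$, and for large $T$ we have $\hat L(w_T)\le B^2/n$ with probability at least $1-\delta/2$. Kernel regression returns the orthogonal projection of $u$ onto the span of the $\phi(x_i)$, which has $\hat L=0$ and lies within $B$ of $u$. In both cases \eqref{eq:rad} applies as before.
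\end{proof}

Below, \emph{efficiently learnable} refers to each of these three learners. By Appendix~\ref{app:net}, the guarantees for gradient descent and SGD also hold for sufficiently wide networks.

The main example is a ReLU network with a trained hidden layer and input $(x,1)/\sqrt2$. Its kernel is the \emph{modified ReLU kernel} of \cite{adpz}:
\begin{equation}\label{eq:relu}
K(x,x')=\frac{s(\pi-\arccos s)}{2\pi},\qquad s=\frac{1+\tau}{2},\quad \tau=x\cdot x' .
\end{equation}

\begin{lemma}\label{lem:coeff}
The kernel \eqref{eq:relu} is slowly decaying, with $c=1/(16\pi)$.
\end{lemma}

\begin{proof}
Let $\mu_k=4^{-k}\binom{2k}{k}=\prod_{j=1}^k(1-\frac1{2j})$. For $k\ge1$ we have $\mu_{k-1}\ge\mu_k$ and $\mu_k^2\ge\frac14\prod_{j=2}^k(1-\frac1j)=\frac1{4k}$. The Taylor series of $\arcsin$ gives
\[
K=\frac s4+\frac{s\arcsin s}{2\pi}=\frac s4+\frac1{2\pi}\sum_{j\ge1}\frac{\mu_{j-1}}{2j-1}\,s^{2j}.
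\]
Every term is a polynomial in $\tau$ with nonnegative coefficients, and the sum at $\tau=1$ is $\frac12$. We may therefore collect powers of $\tau$, and $\sum_kb_k=\frac12$. To bound $b_k$, keep only the term $j=k$. The coefficient of $\tau^k$ in $s^{2k}$ is $\mu_k$, so
\[
b_k\ge\frac{\mu_{k-1}\mu_k}{2\pi(2k-1)}\ge\frac1{16\pi k^2}.
\]
Setting $\tau=0$ gives $b_0=\frac16$.
\end{proof}

\subsection{Learning analytic functions}

In this section $K$ is any slowly decaying kernel.

\subsubsection{Univariate analytic functions}

\begin{thmuni}
Let $g(y)=\sum_ka_ky^k$ have radius of convergence greater than $\|\beta\|$, and put $\tilde g(y)=\sum_k|a_k|y^k$. Then $x\mapsto g(\beta\cdot x)$ is efficiently learnable with
$\sqrt{M_g}=\|\beta\|\,\tilde g'(\|\beta\|)+\tilde g(0)$.
\end{thmuni}

This is the case of the next theorem with one term in each degree and all linear forms equal to $\beta\cdot x$.

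\subsubsection{Multivariate analytic functions}

\begin{thmmulti}
For countable index sets $V_k$, let
\begin{equation}\label{eq:series}
g(x)=\sum_{k\ge0}\sum_{v\in V_k}a_v\prod_{i=1}^k(\beta_{v,i}\cdot x),\qquad
\tilde a_k=\sum_{v\in V_k}|a_v|\prod_{i=1}^k\|\beta_{v,i}\| .
\end{equation}
Suppose that the auxiliary function $\tilde g(y)=\sum_k\tilde a_ky^k$ converges at $y=1$. Then $g$ is efficiently learnable with
\[
\sqrt{M_g}=\tilde g'(1)+\tilde g(0).
\]
\end{thmmulti}

\begin{proof}
We may assume that $\tilde g'(1)=\sum_kk\tilde a_k$ is finite, since otherwise the bound is vacuous. Put
\[
u=\sum_{k\ge0}b_k^{-1/2}\sum_{v\in V_k}a_v\,\beta_{v,1}\otimes\dots\otimes\beta_{v,k}.
\]
Norms and inner products multiply under tensor products. So the sum converges absolutely, $\langle u,\phi(x)\rangle=g(x)$, and
\begin{equation}\label{eq:norm}
\|u\|\le\sum_{k\ge0}\frac{\tilde a_k}{\sqrt{b_k}}
\le\frac1{\sqrt c}\Bigl(\tilde a_0+\sum_{k\ge1}k\tilde a_k\Bigr)=\sqrt{M_g/c}.
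\end{equation}
Apply Lemma~\ref{lem:learn} with $\gamma=0$.
\end{proof}

Two further statements of \cite{adpz} follow from \eqref{eq:norm}. Its first inequality gives their bound for kernels of arbitrary decay, such as the Gaussian kernel. Also, if $H$ is invertible and $\mathbf y$ is the vector of labels, then $\mathbf y^{\top}H^{-1}\mathbf y$ is the squared norm of the projection of $u$ onto the span of the $\phi(x_i)$. Hence
\begin{equation}\label{eq:gram}
\mathbf y^{\top}H^{-1}\mathbf y\le M_g/c ,
\end{equation}
which is the estimate they insert into the network theorem of \cite{arora}.

Their calculus of bounds reduces to one substitution, as in Cauchy's method of majorants.

\begin{corollary}[Product and chain rules]
Let $g_1,\dots,g_p$ be as in Theorem 1.2. Let $f$ be a power series in $p$ variables, and obtain $\tilde f$ by taking absolute values of its coefficients. If $\tilde G(y)=\tilde f(\tilde g_1(y),\dots,\tilde g_p(y))$ converges at $y=1$, then $G=f(g_1,\dots,g_p)$ is efficiently learnable with $\sqrt{M_G}=\tilde G'(1)+\tilde G(0)$. In particular,
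\begin{align*}
\sqrt{M_{gh}}&=\tilde g'(1)\tilde h(1)+\tilde g(1)\tilde h'(1)+\tilde g(0)\tilde h(0),\\
\sqrt{M_{f\circ h}}&=\tilde f'(\tilde h(1))\,\tilde h'(1)+\tilde f(\tilde h(0)).
\end{align*}
\end{corollary}

\begin{proof}
Multiply out $f(g_1,\dots,g_p)$ without collecting terms. The result has the form \eqref{eq:series} with auxiliary function $\tilde G$. The rearrangement is valid because the absolute values of the terms sum to at most $\tilde G(1)$.
\end{proof}

We keep the term $\tilde G(0)$, which accounts for the constant part of $G$ and is omitted from the two-variable formula in \cite{adpz}.

\subsection{Learning dynamical systems}

Take $k\ge2$ bodies with masses $m_i\in[0,1]$, positions $q_i\in\R^3$ and distances $r_{ij}=\|q_i-q_j\|$. The force on body $i$ is
\[
F_i=\sum_{j\ne i}\frac{m_im_j}{r_{ij}^3}(q_j-q_i).
\]
We assume that, for a constant $R\ge1$ and a fixed $r\ge1/k$, almost every configuration satisfies
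\begin{equation}\label{eq:config}
r/R\le r_{ij}\le r\quad(i\ne j),\qquad \sum_i\|q_i\|^2\le1 .
\end{equation}
The input is the point $x=(m_1,\dots,m_k,q_1,\dots,q_k)/\sqrt{k+1}$ of the unit ball.

As in \cite{adpz}, forces are measured after the positions have been rescaled. The conditions $r\ge1/k$ and $\sum_i\|q_i\|^2\le1$ only make that rescaling precise: put one body at the origin and choose units with $r=k^{-1/2}$.

A bound $R_0$ on the ratio of distances within each configuration separately is also covered. Center each configuration and scale it so that $\sum_i\|q_i\|^2=1$. The mean of the $r_{ij}^2$ is then $2/(k-1)$, so \eqref{eq:config} holds with $r=R_0\sqrt{2/(k-1)}$ and $R=R_0^2$.

\begin{thmgrav}
Assume \eqref{eq:config}. With probability at least $1-\delta$, gradient descent with the modified ReLU kernel and $n\le\eta T\le2n$ learns all $3k$ force components to error less than $\eps$, using
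\[
n=k^{O(\ln(k/\eps))}+O\bigl(\eps^{-2}\ln(1/\delta)\bigr)
\]
samples. The implied constants depend only on $R$.
\end{thmgrav}

\begin{proof}
Fix a body $i$ and a coordinate $\alpha$. Put $h_j=1-r_{ij}^2/r^2$ and $\theta=1-1/(2R^2)$, so that $0\le h_j\le1-R^{-2}\le\theta^2$. The binomial series gives
\[
(r/r_{ij})^3=(1-h_j)^{-3/2}=\sum_{\ell\ge0}\nu_\ell h_j^\ell,\qquad
0<\nu_\ell=\prod_{a=1}^{\ell}\Bigl(1+\frac1{2a}\Bigr)\le2^\ell .
\]
For $\ell\ge J$ we have $h_j^\ell\le\theta^J\theta^\ell$. These terms therefore sum to at most $\theta^J(1-\theta)^{-3/2}\le3R^3e^{-J/(2R^2)}$. Consequently the polynomial
\[
P(x)=r^{-3}\sum_{j\ne i}m_im_j(q_j-q_i)_\alpha\sum_{\ell<J}\nu_\ell h_j^\ell
\]
satisfies $|(F_i)_\alpha-P|\le3k^3R^3e^{-J/(2R^2)}$. This is at most $\gamma:=\eps/12$ for some $J=O(\ln(k/\eps))$.

Each mass and each coordinate of $q_j-q_i$ is a linear form in $x$ of norm at most $\sqrt{2k+2}\le\sqrt{3k}$. Thus $\tilde h_j(1)\le1+9k/r^2\le10k^3$. The expansion of $P$ has no constant term and has degree at most $2J+1$, so
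\[
\tilde P'(1)+\tilde P(0)\le(2J+1)\tilde P(1)\le(2J+1)\,k^4(3k)^{3/2}(20k^3)^J=k^{O(J)} .
\]
By \eqref{eq:norm} and Lemma~\ref{lem:coeff}, $P=f_u$ with $\|u\|\le k^{O(J)}$. Apply Lemma~\ref{lem:learn} to $g=(F_i)_\alpha$ with failure probability $\delta/(3k)$, and take a union bound over the components.
\end{proof}

The learner here is trained on the true forces. The argument in \cite{adpz} bounds the cost of learning the approximating polynomial from that polynomial's own values. That version follows too, for all three learners, by applying Theorem 1.2 to $P$.

The proof for $F_i$ uses only the distances from body $i$. This matters because imposing \eqref{eq:config} on all pairs in $\R^3$ forces $k\le(2R+1)^3$, by comparing volumes. If only the distances from one target body are constrained, as in the experiments of \cite{adpz}, then $k$ is unrestricted and the bound still holds for the force on that body.

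\section{Conclusions}

The learning bound for analytic functions follows from one binomial coefficient, the triangle inequality and the expansion of a square. The derivative appears because a term of degree $k$ costs a factor $b_k^{-1/2}=O(k)$. Lemma~\ref{lem:learn} also tolerates uniform approximation error. It therefore applies to any force law that is close, on the support of the data, to a polynomial with a small auxiliary function.

\begin{thebibliography}{99}\small

\bibitem{adpz} A. Agarwala, A. Das, R. Panigrahy and Q. Zhang. Learning the gravitational force law and other analytic functions. arXiv:2005.07724, 2020.

\bibitem{onenet} A. Agarwala, A. Das, B. Juba, R. Panigrahy, V. Sharan, X. Wang and Q. Zhang. One network fits all? Modular versus monolithic task formulations in neural networks. ICLR, 2021. arXiv:2103.15261.

\bibitem{arora} S. Arora, S. S. Du, W. Hu, Z. Li and R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019. arXiv:1901.08584.

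\bibitem{bm} P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR} 3, 2002.

\bibitem{clw} N. Cesa-Bianchi, P. M. Long and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Trans. Neural Networks} 7, 1996.

\bibitem{gkkt} S. Goel, V. Kanade, A. Klivans and J. Thaler. Reliably learning the ReLU in polynomial time. COLT, 2017. arXiv:1611.10258.

\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

\bibitem{jlt} Z. Ji, J. D. Li and M. Telgarsky. Early-stopped neural networks are consistent. NeurIPS, 2021. arXiv:2106.05932.

\bibitem{jt} Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020. arXiv:1909.12292.

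\bibitem{ju} P. Ju, X. Lin and N. B. Shroff. On the generalization power of overfitted two-layer neural tangent kernel models. ICML, 2021. arXiv:2103.05243.

\bibitem{lee} A. Lee. Explicit integral representations and quantitative bounds for two-layer ReLU networks. arXiv:2604.23260, 2026.

\bibitem{mrt} M. Mohri, A. Rostamizadeh and A. Talwalkar. \emph{Foundations of Machine Learning}, 2nd edition. MIT Press, 2018.

\bibitem{murray} M. Murray, H. Jin, B. Bowman and G. Mont\'ufar. Characterizing the spectrum of the NTK via a power series expansion. ICLR, 2023. arXiv:2211.07844.

\bibitem{sss} S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.} 40, 2011.

\bibitem{zlj} Y. Zhang, J. D. Lee and M. I. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. ICML, 2016.

\end{thebibliography}

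\appendix

\section{Kernels and two layer networks}\label{app:net}

Two kinds of network of width $m$ are considered in \cite{adpz}.
\begin{itemize}
\item[(a)] \emph{Upper layer trained.} Here $N(x)=m^{-1/2}\sum_{\ell=1}^m a_\ell\,\psi(\omega_\ell\cdot x)$. The $\omega_\ell$ are i.i.d.\ and frozen, and the $a_\ell$ start at $0$. The kernel is $K(x,x')=\E[\psi(\omega\cdot x)\psi(\omega\cdot x')]$.
\item[(b)] \emph{Hidden ReLU layer trained.} Here $N(x)=m^{-1/2}\sum_{\ell=1}^m a_\ell\max\{0,\omega_\ell\cdot z\}$, where $z=(x,1)/\sqrt2$. The $a_\ell$ are frozen independent uniform signs. As in \cite{arora}, the initialization is small: we take $\omega_\ell=m^{-1/4}G_\ell$ with independent standard Gaussian vectors $G_\ell$. The kernel is \eqref{eq:relu}.
\end{itemize}
Let $N_t$ be the network after $t$ gradient steps on $\frac12\avg_{i\in S_t}(N(x_i)-g(x_i))^2$, with the same samples, batches and step size as in \eqref{eq:step}.

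\begin{lemma}\label{lem:net}
For fixed $n$, $\eta$ and $T$, we have $\E\,|\Err(N_T)-\Err(f_{w_T})|\to0$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Condition on the samples, the batches and a test input $x_0$. We show by induction on $t\le T$ that $N_t(x_j)\to f_{w_t}(x_j)$ in probability for $0\le j\le n$. For $t=0$, the output is zero in case (a), and has mean zero and variance at most $m^{-1/2}$ in case (b).

Assume the claim up to time $t$. With probability tending to one, all residuals up to that time are bounded by a constant $C$ independent of $m$. Write $e_i=N_t(x_i)-g(x_i)$. It suffices to prove that
\begin{equation}\label{eq:rec}
N_{t+1}(x_j)=N_t(x_j)-\eta\avg_{i\in S_t}e_iK(x_i,x_j)+o(1)
\end{equation}
in probability, because $f_{w_t}$ obeys the same recursion with no error term. In case (a) the recursion is exact for the kernel $\frac1m\sum_\ell\psi(\omega_\ell\cdot x_i)\psi(\omega_\ell\cdot x_j)$, so \eqref{eq:rec} follows from the law of large numbers.

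In case (b), each step moves $\omega_\ell$ by at most $C/\sqrt m$, and so changes that neuron's contribution to the output by at most $C/m$. Call neuron $\ell$ exceptional if $|G_\ell\cdot z_i|\le CTm^{-1/4}$ for some $0\le i\le n$. The expected fraction of exceptional neurons is $O(m^{-1/4})$, so together they change the output by $o(1)$. Every other neuron keeps its initial signs on $z_0,\dots,z_n$. It therefore changes the output at $x_j$ by exactly
\[
-\frac\eta m\avg_{i\in S_t}e_i\,(z_i\cdot z_j)\,\mathbf 1\{G_\ell\cdot z_i>0,\ G_\ell\cdot z_j>0\}.
\]
This expression is also at most $C/m$ in absolute value, so we may sum it over all neurons at a further cost of $o(1)$. The indicator has mean $(\pi-\arccos(z_i\cdot z_j))/(2\pi)$, and the law of large numbers gives \eqref{eq:rec}.

Finally, bounded convergence removes the conditioning and gives $\E\min\{1,|N_T(x_0)-f_{w_T}(x_0)|\}\to0$. This expectation bounds the one in the statement.
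\end{proof}

By Markov's inequality, replacing the kernel learner with a sufficiently wide network adds at most $\eps$ to the error and $\delta$ to the failure probability. Theorems 1.1, 1.2 and 2 therefore hold for such networks. As in \cite{adpz}, the required width is not specified. For the analytic targets, the quantitative widths of \cite{arora} remain available through \eqref{eq:gram}, under the hypotheses of that paper.

\section{Unbounded losses}\label{app:loss}

The definition in \cite{adpz} does not repeat the boundedness assumption of \cite{arora}. Dropping it affects only the dependence on $\delta$. On the ball used in Lemma~\ref{lem:learn} we have $|f_w-g|\le\rho+\gamma$. By rescaling, \eqref{eq:rad} then holds for $\E_x|f_w-g|$ with its last term multiplied by $\rho+\gamma$. The same proof gives
\[
\E_x|f_w-g|=O\Bigl(\bigl(B/\sqrt n+\gamma\bigr)\sqrt{\ln(2/\delta)}\Bigr),
\]
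so for fixed $\delta$ all the sample bounds are unchanged. They again pass to the ReLU network. Each step changes its outputs by at most the largest residual, so $N_T(x_0)$ has second moment bounded uniformly in $m$, and the convergence in Lemma~\ref{lem:net} holds in $L^1$.

The additive form $M_g+\ln(1/\delta)$ does require a bounded loss. Let $g(x)=B\,v\cdot x$ with $B\ge2$ and $\|v\|=1$, so that $M_g=B^2$. Let $\D$ put mass $1/B$ on $v$ and the rest on a unit vector orthogonal to $v$. With probability at least $e^{-2n/B}$ every label is zero. The learner then returns $0$ and has mean absolute error $1$. So $n\ge\frac12B\ln(1/\delta)$ is necessary for $\eps=\frac12$, and this is not $O(B^2+\ln(1/\delta))$ when $\ln(1/\delta)=B^2\to\infty$.

\end{document}
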